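# The exact sample complexity of least squares identification of FIR and ARX models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many data points ensure that the expected squared prediction error is at most $1+K$ times its empirical mean, for all models of order $n$ simultaneously. Weyer, Williamson and Mareels obtained a sample size of order $n^2$. We show that the sample complexity is asymptotic to $n\ln n/I(K)$, where $I(K)$ is given by a variational formula and $1/I(K)\approx1.374/K^2$ for small $K$. The constant is the same for FIR and ARX models, for every iid input, and for every system with finite memory. The system may be nonlinear, and only finite variances are required. Stable linear systems and a class of nonlinear systems with fading memory obey the same law. Under a moment condition we also give bounds which hold at every model order, are nearly linear in the order, and involve no condition number.

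**Keywords:** Least squares identification, sample complexity, FIR models, ARX models, random Toeplitz matrices.

## 1 Introduction

Least squares identification selects a parameter $\hat\theta_N$ by minimising the first of the two criteria

$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad V(\theta)=E\epsilon^2(t,\theta),\tag{1}$$

where $\epsilon(t,\theta)$ is the prediction error. The quality of the model is measured by the second. At a fixed model order the two agree as $N\to\infty$ (Ljung (1987)). Our question is how large $N$ must be, in terms of the order $n$, before

$$V(\theta)\le(1+K)V_N(\theta)\quad\text{for all }\theta\tag{2}$$

holds with probability $1-\eta$. This inequality certifies that a good fit to the data implies good prediction.

Weyer, Williamson and Mareels (1995), referred to below as WWM, studied this question without requiring the system to lie in the model class. Assuming a bounded ratio of moments, they showed that $O(n^2)$ samples suffice for FIR and ARX models (their Theorems 2.6 and 3.5). To obtain independent errors they kept at most one sample in $n$. Since at least $n$ samples must be kept, quadratic growth is unavoidable for their thinned criterion. We work with $V_N$ itself.

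Later work on dependent data includes Campi and Weyer (2002) and Ziemann, Tu, Pappas and Matni (2023). For independent regressors, $O(n)$ samples suffice under a fourth moment condition (Oliveira (2016)). Blocking, as used by Ziemann et al., multiplies this by the block length, which for lagged regressors again gives $n^2$. Yang and Shin (2026) allow heavy tails in ARX identification, for systems in the model class and with sample sizes polynomial in $1/\eta$.

More is known about the Toeplitz matrix formed from an independent input alone. Adamczak (2013) showed that it is nearly an isometry after scaling when $N\ge Cn\ln n$. For sub-Gaussian inputs, Djehiche, Mazhar and Rojas (2021) obtained the condition $N\ge Cn\ln(n/\eta)/K^2$ and asked whether the logarithm is necessary. For Gaussian inputs, Onatski and Kargin (2024) showed that the scaled smallest singular value tends to zero when $N$ is proportional to $n$. Sen and Virág (2013) found the asymptotic norm of the square symmetric matrix. Onatski (2025) found the norm of the rectangular matrix for $N\le n(\ln n)^\beta$, $\beta<1$. These results do not locate the threshold for (2), even for a Gaussian input.

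Our main result is that the threshold is

$$N=(1+o(1))\,\frac{n\ln n}{I(K)}.\tag{3}$$

Above it the probability of (2) tends to one, and below it to zero. This holds for each individual system, for both model classes, and without the moment condition of WWM.

Section 2 treats FIR models, section 3 ARX models and section 4 general linear models. Section 5 concludes, and the proofs are in the appendix.

## 2 FIR models

A process $w$ is called $L$-dependent if $(w(s))_{s\le t}$ is independent of $(w(s))_{s\ge t+L}$ for every $t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, $K>0$, $0<\eta<1$, and

$$\rho=\frac1{1+K},\qquad\kappa=1-\rho=\frac K{1+K}.$$

**Framework for Identification**

**F1** The process $(u(t),y(t))$ is strictly stationary and $L$-dependent, with finite second moments. The input $u(t)$ is iid and not constant.

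**F2** The prediction errors are $\epsilon(t,\theta)=y(t)-\phi^T(t)\theta$, where $\phi(t)=[u(t-1),\dots,u(t-n)]^T$ and $\theta\in\mathbb R^n$.

**F3** The data are $(y(t),\phi(t))$, $t=1,\dots,N$, and the criteria are those in (1).

**End Framework**

WWM word their finite memory assumption in terms of outputs, but use independence of whole data points. We have therefore stated F1 jointly for input and output.

### 2.1 An upper bound on $V(\theta)$

A bound which is uniform over systems needs control of the tails. We use assumption F6 of WWM.

**F4** For some $p\in(1,2]$ and $\tau\ge1$,

$$\|\epsilon^2(t,\theta)\|_p\le\tau V(\theta)\quad\text{for all }\theta.\tag{4}$$

If (4) holds with $p>2$, it also holds with $p=2$. Put $p'=p/(p-1)$.

**Theorem 2.1** *Assume F1–F4 and $n\ge2$. There is an absolute constant $C$ such that (2) holds with probability at least $1-\eta$ whenever*

$$N\ge Cp'\Big(\frac\tau\kappa\Big)^{p'}(n+L)\ln(n+L)\,\ln\frac{6n+3}\eta.\tag{5}$$

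**Proof.** See Appendix A.2. ∎

For $p=2$ this keeps the dependence $\ln(1/\eta)$ found by WWM and improves their $K^{-2}\ln(1/K)$ to $K^{-2}$.

### 2.2 Sample complexity

Let $g$ range over the complex functions of unit norm in $L^2[0,1]$, and let $\hat g(x)=\int_0^1g(r)e^{-2\pi irx}dr$. Define

$$\Lambda_g(\lambda)=\int_{\mathbb R}\ln\big(1+\lambda|\hat g(x)|^2\big)dx,\qquad I_g(\rho)=\max_{\lambda\ge0}\{\Lambda_g(\lambda)-\lambda\rho\},\qquad I(K)=\inf_gI_g(\rho).\tag{6}$$

Let $c_*=\sup_g\int|\hat g|^4$. Garsia, Rodemich and Rumsey (1969) computed $c_*=0.68698\ldots$, and $\sqrt{c_*}$ is the constant in the theorem of Sen and Virág.

**Lemma 2.2** *We have $\kappa^2/(2c_*)\le I(K)<\infty$. If $\kappa<c_*$, then*

$$I(K)\le-\kappa-c_*\ln(1-\kappa/c_*).\tag{7}$$

*In particular $I(K)\sim K^2/(2c_*)$ as $K\to0$. Moreover, for every $K$ and $g$ there is a $\lambda$ with*

$$0<\lambda\le\lambda_0:=e^{1+I(K)/\kappa},\qquad\Lambda_g(\lambda)=\lambda\rho+I(K).$$

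**Proof.** See Appendix A.1. ∎

**Definition 2.3** *The sample complexity $N^*(n,K,\eta)$ is the least $N_0$ such that, for each $N\ge N_0$, (2) has probability at least $1-\eta$.*

**Theorem 2.4** *Fix $K$ and a system satisfying F1. Under F2 and F3, the following hold as $n\to\infty$.*

1. *If $c>1/I(K)$, the probability of (2) tends to one, uniformly over $N\ge cn\ln n$.*
2. *If $0<c<1/I(K)$, the probability of (2) tends to zero, uniformly over $N\le cn\ln n$.*

*Consequently, for every fixed $\eta$,*

$$\lim_{n\to\infty}\frac{N^*(n,K,\eta)}{n\ln n}=\frac1{I(K)}.$$

**Proof.** See Appendices A.3 and A.4. ∎

**Example.** For $K=0.1$, Lemma 2.2 places the limit between 151 and 167.

### 2.3 Remarks

*Origin of the logarithm.* Informally, a model of order $n$ can resolve about $n$ frequency bands. The data underexcite a given band by the factor $\rho$ with probability about $\exp(-I(K)N/n)$. Inequality (2) requires that no band be underexcited.

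*Toeplitz matrices.* Take $y\equiv0$ and an input with mean zero and variance one. Then (2) says that the smallest eigenvalue of $N^{-1}\sum\phi(t)\phi^T(t)$ is at least $\rho$. So the logarithm in the sample size of Djehiche et al. is necessary for every iid input.

*The estimate.* If (2) holds and $\theta^*$ minimises $V$, then $V(\hat\theta_N)\le(1+K)V_N(\theta^*)$. To compare $V(\hat\theta_N)$ with $V(\theta^*)$, the reverse inequality is thus needed at $\theta^*$ only.

## 3 ARX models

We now enlarge the model class.

**F2a** The regressor is $\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^T$, and $\theta$ ranges over all of $\mathbb R^{2n}$.

**F4a** Condition (4) holds for the ARX models of order $3(n+L)$.

If (4) holds with the same $\tau$ at all orders, as is implicit in the growth rates of WWM, the larger order in F4a is no further restriction.

**Example.** Let $u(t)$ and $y(t)$ be fixed polynomials of degree at most $k$ in the last $L$ values of an iid Gaussian vector sequence. Gaussian hypercontractivity gives F4a with $p=2$ and $\tau=3^k$, for every $n$.

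**Theorem 3.1** *Assume F1, F2a, F3 and F4a. Then (2) holds with probability at least $1-\eta$ whenever*

$$N\ge54\,p'\Big(\frac\tau\kappa\Big)^{p'}(n+L)\ln\frac{6n+3}\eta.\tag{8}$$

*The requirement in F1 that the input be iid is not needed here.*

**Proof.** See Appendix A.2. ∎

The order and the memory enter (8) through their sum, where thinning or blocking gives their product. The spectrum of the data may be singular, and $\theta$ is unrestricted.

### 3.1 Sample complexity

For the exact asymptotics we can also allow infinite memory.

**F1a** The input is iid and not constant. Both $u(t)$ and $y(t)$ are fixed affine functions of finitely many of $w(t),w(t-1),\dots$, where $w(t)=F(\xi(t),\xi(t-1),\dots)\in\mathbb R^m$ is centred and square integrable and $\xi$ is iid. For some $a>1/2$,

$$E|w(t)-w_L(t)|^2=O(L^{-2a}),\qquad w_L(t)=E[w(t)\mid\xi(t),\dots,\xi(t-L+1)].$$

The spectral density of $w$, which is then continuous, is positive definite at every frequency.

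**Example.** Let $A(q^{-1})y=B(q^{-1})u+C(q^{-1})e$, where $q^{-1}$ is the backward shift, $A$ is stable, and $(u,e)$ is iid with nonsingular covariance. Then F1a holds with $w=A(q^{-1})^{-1}(u-Eu,\,e-Ee)$. For a nonlinear system, the natural choice of $w$ is the centred pair $(u,y)$.

**Theorem 3.2** *Assume F1 or F1a, together with F2 or F2a, and F3. Then all conclusions of Theorem 2.4 hold, with the same $I(K)$.*

**Proof.** See Appendices A.3 and A.4. ∎

Thus the $n$ autoregressive parameters cost nothing to leading order. The theorem also shows that the order $n\ln n/K^2$, which (8) gives for $p=2$ and small $K$, cannot be improved.

## 4 General linear models

WWM treat general linear models by approximating their errors by ARX errors of finite memory signals. The same device applies here.

**Corollary 4.1** *Let $(u,\bar y)$ satisfy the assumptions of Theorem 3.1, with ARX errors $\bar\epsilon$. Suppose that for each model $\theta$ in a given class there is a $\bar\theta\in\mathbb R^{2n}$ such that $|\epsilon(t,\theta)-\bar\epsilon(t,\bar\theta)|\le\delta$ for all $t$ and all realisations. If (8) holds, then with probability at least $1-\eta$, every model in the class satisfies*

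$$\sqrt{V(\theta)}\le\delta+\sqrt{1+K}\,\big(\delta+\sqrt{V_N(\theta)}\big).$$

**Proof.** Apply Theorem 3.1 to $(u,\bar y)$ and use the triangle inequality for the expected and the empirical $L^2$ norms. ∎

## 5 Conclusions

The sample complexity of the bound (2) is asymptotic to $n\ln n/I(K)$ for FIR and ARX models. To leading order it does not depend on the system, the noise or the input distribution. The limit is taken with the system, $K$ and $\eta$ fixed. When these vary, Theorems 2.1 and 3.1 still give nearly linear sample sizes, although we do not claim that their constants are sharp.

## A Proofs

We write $I=I(K)$ and $\mathbf e(x)=e^{2\pi ix}$. Frequencies lie in $\mathbb R/\mathbb Z$. When the input is iid we scale it to have variance one and put $u_0=u-Eu$. Other symbols are local to each subsection.

### A.1 Lemma 2.2

Let $s=|\hat g|^2$, so that $0\le s\le1$ and $\int s=1$. The derivative $\Lambda_g'(\lambda)=\int s/(1+\lambda s)$ decreases continuously from 1 to 0. Hence the maximum in (6) is attained and finite.

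From $\ln(1+x)\ge x-x^2/2$ we get $\Lambda_g(\lambda)-\lambda\rho\ge\kappa\lambda-c_*\lambda^2/2$, which gives the lower bound.

Put $c_g=\int s^2$. Since $s\le1$, we have $\Lambda_g'(\lambda)\le1-c_g\lambda/(1+\lambda)$, and so

$$\Lambda_g(\lambda)-\lambda\rho\le\kappa\lambda-c_g(\lambda-\ln(1+\lambda)).$$

Maximising over $\lambda$ and letting $c_g\to c_*$ gives (7).

Finally, let $\lambda$ be the smallest solution of $\Lambda_g(\lambda)=\lambda\rho+I$. By concavity, $D:=1-\Lambda_g'(\lambda)\le\kappa$. We have

$$\ln(1+x)-\frac x{1+x}=\frac{x^2}{1+x}\psi(x),\qquad\psi(x)=\int_0^1\frac{1-t}{1+tx}\,dt,$$

where $\psi$ is decreasing and at most 1. Substituting $x=\lambda s\le\lambda$ and integrating gives $\Lambda_g-\lambda\Lambda_g'\ge\lambda\psi(\lambda)D$. Therefore

$$I=(\Lambda_g-\lambda\Lambda_g')+\lambda(\kappa-D)\ge\kappa\lambda\psi(\lambda)\ge\kappa(\ln(1+\lambda)-1),$$

so $\lambda\le\lambda_0$. ∎

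### A.2 Theorems 2.1 and 3.1

Whiten $(y(t),\phi(t))$ on the range of its second moment matrix. This gives $z(t)\in\mathbb R^d$, $d\le2n+1$, with $Ez(t)z^T(t)=\mathrm{Id}$. Each prediction error equals $v^Tz(t)$ for some $v$ with $|v|^2=V(\theta)$. The process $z$ is $\ell$-dependent, where $\ell=n+L$. By homogeneity and continuity, (4) extends to all linear combinations of the variables occurring in it.

Let $h_t=\sin(\pi t/2\ell)$ for $0\le t\le2\ell$ and $h_t=0$ otherwise. Then $\sum_jh_{t-j\ell}^2=1$ and $\sum_th_t^2=\ell$. Put

$$X_j=\sum_th_{t-j\ell}^2\,z(t)z^T(t).$$

For $j$ in a fixed residue class modulo 3, these matrices are iid with mean $\ell\,\mathrm{Id}$. We shall prove

$$EX_0^p\preceq(\gamma\tau\ell)^{p-1}\tau\ell\,\mathrm{Id},\tag{9}$$

with $\gamma=C\ln\ell\ge16$ for Theorem 2.1 and $\gamma=16$ for Theorem 3.1.

*Step 1: (9) implies the theorems.* For $l$ iid symmetric $d\times d$ matrices and $\lambda>0$,

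$$P\Big(\lambda_{\min}\Big(\sum Y_j\Big)\le x\Big)\le d\,e^{\lambda x}\,\|Ee^{-\lambda Y_1}\|^l$$

(Ahlswede and Winter (2002), Tropp (2012)). We apply this to $Y_j=X_j/\ell$. Since $e^{-x}\le1-x+x^p/p$ for $x\ge0$, (9) gives

$$\|Ee^{-\lambda Y_1}\|\le\exp(-\lambda+\gamma^{p-1}\tau^p\lambda^p/p).$$

Take $l=\lfloor(N-\ell)/3\ell\rfloor$, optimise over $\lambda$, and add the three residue classes. For $0<\delta<1$ we obtain

$$\sum_{t=1}^Nz(t)z^T(t)\succeq\sum_{j=0}^{3l-1}X_j\succeq(N-4\ell)(1-\delta)\,\mathrm{Id},$$

except with probability at most $3d\exp\big(-l(\delta/\tau)^{p'}/(\gamma p')\big)$.

Suppose that $N\ge\frac{27}8\gamma p'(\tau/\kappa)^{p'}\ell\ln\frac{6n+3}\eta$, and take $\delta=\kappa(1-\frac1{16p'})$. Then $4\ell/N\le\kappa/(16p')\le1/32$, so $(N-4\ell)(1-\delta)\ge\rho N$. Also $l\ge31N/(96\ell)$ and $(\delta/\kappa)^{p'}\ge15/16$. As $\frac{27}8\cdot\frac{31}{96}\cdot\frac{15}{16}>1$, the exceptional probability is at most $\eta$.

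*Step 2: (9) for FIR models.* Let $r(t)$ be the error of the best model, normalised in $L^2$, and omitted if it vanishes. It is orthogonal to $\phi(t)$. So for $|v|=1$,

$$v^Tz(t)=\alpha r(t)+\mu+\sum_{k=1}^nb_ku_0(t-k),\qquad\alpha^2+\mu^2+|b|^2=1.$$

By Parseval's identity and the Cauchy–Schwarz inequality,

$$\lambda_{\max}(X_0)\le\sum_th_t^2r^2(t)+\ell+\sup_\omega\Big|\sum_{-n<t<2\ell}u_0(t)\mathbf e(t\omega)\Big|^2.$$

By F4, $\|r^2(t)\|_p\le\tau$ and $\|u_0^2(t)\|_p\le\|(u(1)-u(2))^2\|_p\le2\tau$.

The supremum is bounded by a constant times the maximum over $O(\ell)$ equally spaced frequencies. Symmetrisation and the sub-Gaussian maximal inequality for random signs therefore bound its $L^p$ norm by $C\ln\ell\,\|\sum u_0^2(t)\|_p$. Hence $\|\lambda_{\max}(X_0)\|_p\le C\tau\ell\ln\ell$.

Now $v^TX_0^pv\le\lambda_{\max}(X_0)^{p-1}v^TX_0v$ and $\|v^TX_0v\|_p\le\tau\ell$. Hölder's inequality gives (9).

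*Step 3: (9) for ARX models.* Let $Z$ stack $z(1),\dots,z(2\ell-1)$. By F4a and Minkowski's inequality, every complex vector $\zeta$ depending linearly on $Z$ satisfies

$$\big\||\zeta|^2\big\|_p\le\tau E|\zeta|^2.\tag{10}$$

We use a circulant embedding of the covariance of $Z$. Let $M=4\ell$ and $\mu=Ez(t)$, and let $\Phi$ be the spectral density of $z-\mu$. Since $z$ is obtained by filtering two scalar signals, $\Phi(\omega)$ has rank at most 2. We can therefore write

$$M^{-1}\Phi(\nu/M)+1_{\{\nu=0\}}\mu\mu^T=\Gamma_\nu\Gamma_\nu^*,\qquad\Gamma_\nu\in\mathbb C^{d\times3},\quad\nu\in\mathbb Z/M\mathbb Z.$$

Covariances vanish at lags of $\ell$ or more, so discrete Fourier inversion gives

$$Ez(t)z^T(s)=\sum_\nu\mathbf e(\nu(t-s)/M)\,\Gamma_\nu\Gamma_\nu^*,\qquad|t-s|\le3\ell.$$

In particular $\sum_\nu\Gamma_\nu\Gamma_\nu^*=\mathrm{Id}$. Also $EZZ^T=TT^*$, where $T$ has blocks $\mathbf e(\nu t/M)\Gamma_\nu$.

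Put $\zeta=T^+Z$, with $T^+$ the pseudoinverse. Then $Z=T\zeta$ almost surely, and $E\zeta\zeta^*=T^+T\preceq\mathrm{Id}$. Splitting $\zeta$ into blocks $\zeta_\nu\in\mathbb C^3$ and using (10), we get

$$z(t)=\sum_\nu\mathbf e(\nu t/M)\Gamma_\nu\zeta_\nu\quad(0<t<2\ell),\qquad\big\||\zeta_\nu|^2\big\|_p\le3\tau.$$

Let $A$ have rows $h_tz^T(t)$, $0\le t<M$, so that $X_0=A^*A$. For $c\in\mathbb C^M$ put $\hat c_\nu=M^{-1/2}\sum_tc_t\mathbf e(\nu t/M)$. The Fourier series of $\max(\sin x,0)$ gives $h_t=\sum_{k\in\mathbb Z}\beta_k\mathbf e(kt/M)$ for $0\le t<M$, with $\beta:=\sum|\beta_k|=\frac12+\frac2\pi$. The block row $[\Gamma_0\cdots\Gamma_{M-1}]$ has norm one. Thus

$$|A^*c|^2\le M\sum_\nu|\zeta_\nu|^2\Big|\sum_k\beta_k\hat c_{\nu+k}\Big|^2\le\sum_\nu W_\nu|\hat c_\nu|^2,\qquad W_\nu=M\beta\sum_k|\beta_k|\,|\zeta_{\nu-k}|^2.$$

Here $\|W_\nu\|_p\le12\beta^2\tau\ell\le16\tau\ell$.

We have shown that $AA^*\preceq\mathrm{diag}(W_\nu)$ in the Fourier basis. Since $x^{p-1}$ is operator monotone,

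$$v^TX_0^pv=(Av)^*(AA^*)^{p-1}Av\le\sum_\nu W_\nu^{p-1}|(\widehat{Av})_\nu|^2.$$

By Hölder's inequality and (10), the expectation is at most $(16\tau\ell)^{p-1}\tau E|Av|^2$. As $E|Av|^2=\ell|v|^2$, this is (9). ∎

### A.3 Theorems 2.4 and 3.2: sufficiency

For a process $w$ in $\mathbb R^m$ and a finite sequence $G=(G_0,G_1,\dots)$ in $\mathbb C^m$, write $f_G(t)=\sum_kG_k^Tw(t-k)$.

**Proposition A.1** *Fix $m$ and $C_0$. For each $n$ let $w=w^{(n)}$ be a centred, strictly stationary process in $\mathbb R^m$. Suppose that:*

*(a) $w^{(n)}$ is $L_n$-dependent, with $1\le L_n=o(n)$;*

*(b) its spectral density lies between $C_0^{-1}\mathrm{Id}$ and $C_0\mathrm{Id}$;*

*(c) $Ee^{iS_n}-e^{-ES_n^2/2}\to0$ for all finite sums $S_n=\sum_ta_{n,t}^Tw^{(n)}(t)$ with real deterministic coefficients such that $\sum_t|a_{n,t}|^2$ is bounded and $\max_t|a_{n,t}|\to0$.*

*If $c>1/I$, there is a $\rho_1>\rho$ such that, for any sequence $N\ge cn\ln n$, with probability tending to one,*

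$$\frac1N\sum_{t=1}^N|f_G(t)|^2\ge\rho_1E|f_G|^2\quad\text{for all }G\text{ of length }n.$$

**Proof.** Fix $\varepsilon\in(0,1/2)$, to be chosen at the end, and put

$$r=\lceil\varepsilon n\rceil,\qquad M=n+r+L_n,\qquad B=\lceil1/\varepsilon\rceil.$$

Constants $C$ depend only on $m$ and $C_0$. The $o(1)$ terms refer to fixed $\varepsilon$ and are uniform over the frequencies and filters considered. By (b), $C_0^{-1}|G|^2\le E|f_G|^2\le C_0|G|^2$.

*Step 1: reduction to narrow band filters.* Localisation in frequency is also central in Sen and Virág (2013). We use a filter bank, in the manner of the IMS localisation formula, so that no upper bound on the sample covariance is needed.

Let $\chi_s$ be proportional to $\sin(\pi s/r)$ for $0\le s\le r$ and zero elsewhere, with $\sum\chi_s^2=1$. Then $\sum(\chi_s-\chi_{s-1})^2\le C/r^2$. For $0\le j<r$ let $\omega_j=j/r$ and, extending filters by zero, define

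$$G^j_k=r^{-1/2}\sum_s\chi_s\mathbf e(s\omega_j)G_{k-s},\qquad\mathcal D_j(G)=M^2\sum_k|G_k-\mathbf e(\omega_j)G_{k-1}|^2.$$

Parseval's identity in $j$ gives

$$\sum_j|f_{G^j}(t)|^2=\sum_s\chi_s^2|f_G(t-s)|^2,\qquad\sum_j\mathcal D_j(G^j)=M^2|G|^2\sum_s(\chi_s-\chi_{s-1})^2.$$

The first identity implies

$$\sum_{t=1}^N|f_G(t)|^2\ge\sum_j\sum_{t=r}^N|f_{G^j}(t)|^2,\qquad E|f_G|^2=\sum_jE|f_{G^j}|^2.$$

The second implies $\sum_j\mathcal D_j(G^j)\le\varepsilon R\,E|f_G|^2$, where $R=C\varepsilon^{-3}\ge1$. So the indices with $\mathcal D_j(G^j)>R\,E|f_{G^j}|^2$ carry at most a fraction $\varepsilon$ of the variance.

Let $\mathcal F_j$ be the set of filters of length $n+r$ with $E|f_G|^2=1$ and $\mathcal D_j(G)\le R$. It suffices to prove that, with probability tending to one,

$$\sum_{t=r}^N|f_G(t)|^2\ge(\rho+3\varepsilon)N\quad\text{for all }j\text{ and all }G\in\mathcal F_j.\tag{11}$$

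The proposition then holds with $\rho_1=(1-\varepsilon)(\rho+3\varepsilon)>\rho$.

*Step 2: a net of bounded size.* Expand $G\in\mathcal F_j$ as

$$G_k=M^{-1/2}\sum_{-M/2<\nu\le M/2}c_\nu\,\mathbf e\big(k(\omega_j+\nu/M)\big),\qquad0\le k<M.$$

Then $\sum|c_\nu|^2\le C_0$. Since $G_{M-1}=0$, cyclic and ordinary differences agree, and

$$\sum\nu^2|c_\nu|^2\le\sum4M^2\sin^2(\pi\nu/M)|c_\nu|^2=\mathcal D_j(G)\le R.$$

Furthermore $f_G(t)=\sum c_\nu^Tx_\nu(t)$, where

$$x_\nu(t)=M^{-1/2}\sum_{k=0}^{M-1}\mathbf e\big(k(\omega_j+\nu/M)\big)w(t-k),\qquad E|x_\nu(t)|^2\le C.$$

For a fixed integer $D$, choose a $1/D$-net $\mathcal N_j\subset\mathcal F_j$ for the Euclidean distance between the vectors $(c_\nu)_{|\nu|\le D}$. Its size can be bounded independently of $n$ and $j$. If $G'$ is the net point of $G$, the Cauchy–Schwarz inequality gives

$$|f_G(t)-f_{G'}(t)|^2\le\Delta(t):=\frac2{D^2}\sum_{|\nu|\le D}|x_\nu(t)|^2+8R\sum_{|\nu|>D}\frac{|x_\nu(t)|^2}{\nu^2}.\tag{12}$$

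The envelope $\Delta$ does not depend on $G$, and $E\Delta(t)\le CR/D$.

*Step 3: the spectrum of a net point.* Let $s$ be the spectral density of $f_{G'}$, where $G'\in\mathcal N_j$. It is a nonnegative trigonometric polynomial of degree less than $M$, with integral one. By (b),

$$M^2\int|1-\mathbf e(\omega_j-\omega)|^2s(\omega)\,d\omega\le C_0R.$$

Hence $s$ has mass $1-o(1)$ on the arc $J=\{\omega:|\omega-\omega_j|\le(\ln n)/n\}$.

By the Fejér–Riesz theorem, $s(\omega_j+\omega)=|\sum_{k=0}^{M-1}\gamma_k\mathbf e(-k\omega)|^2$ for some $\gamma_k$. Let $g$ equal $\sqrt M\gamma_k$ on $[k/M,(k+1)/M)$. Then $g$ has unit norm and

$$|\hat g(M\omega)|^2=\frac{s(\omega_j+\omega)}M\Big(\frac{\sin\pi\omega}{\pi\omega}\Big)^2.$$

So $|\hat g(x)|^2$ has mass $o(1)$ outside $|x|\le M(\ln n)/n$. Take $\lambda\le\lambda_0$ from Lemma 2.2 for this $g$. Using $\ln(1+x)\le x$ outside that interval, we get

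$$M\int_J\ln\big(1+\lambda s(\omega)/M\big)\,d\omega\ge\Lambda_g(\lambda)-o(1)=\lambda\rho+I-o(1).\tag{13}$$

*Step 4: one block of data.* Put $\sigma=1$ if $J$ and $-J$ are disjoint, and $\sigma=1/2$ otherwise. The second case occurs for $O(\ln n)$ values of $j$. Define $Y,Z\ge0$ by

$$Y^2=\frac1M\sum_{t=1}^{BM}|f_{G'}(t)|^2,\qquad Z^2=\frac1M\sum_{t=1}^{BM}\Delta(t).$$

We claim that

$$Ee^{-\sigma\lambda Y^2}\le e^{-\sigma B(\lambda\rho+I)}+o(1).\tag{14}$$

Suppose first that $w$ is Gaussian. The real process $(\mathrm{Re}f_{G'},\mathrm{Im}f_{G'})$ has a spectral density $\Psi$ with trace $(s(\omega)+s(-\omega))/2$. If $T$ is its covariance matrix over the block, the left side of (14) equals $\det(\mathrm{Id}+2\sigma\lambda T/M)^{-1/2}$.

Szegő's inequality states that $\ln\det(\mathrm{Id}+xT)\ge BM\int\ln\det(\mathrm{Id}+x\Psi)$ for $x\ge0$. It follows from Jensen's inequality in an eigenbasis of $T$, because $T$ is a compression of multiplication by $\Psi$. Together with $\det(\mathrm{Id}+x\Psi)\ge1+x\,\mathrm{tr}\Psi$, it gives

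$$-\ln Ee^{-\sigma\lambda Y^2}\ge\frac{BM}2\int\ln\Big(1+\frac{\sigma\lambda}M\big(s(\omega)+s(-\omega)\big)\Big)d\omega\ge\sigma BM\int_J\ln\Big(1+\frac{\lambda s(\omega)}M\Big)d\omega.$$

The last step uses the disjoint arcs $J$ and $-J$ if $\sigma=1$, and concavity of the logarithm if $\sigma=1/2$. Now (13) gives (14).

For general $w$, write $\sigma\lambda Y^2=\frac12|\mathcal A\mathbf w|^2$. Here $\mathbf w$ stacks $O(n)$ values of $w$, and the real matrix $\mathcal A$ has columns of squared norm $O(1/n)$. For an independent standard Gaussian vector $\zeta$,

$$e^{-\sigma\lambda Y^2}=E_\zeta\,e^{ia^T\mathbf w},\qquad a=\mathcal A^T\zeta.$$

We have $E|a|^2=O(1)$, and all entries of $a$ are at most $n^{-1/4}$ in modulus with probability $1-o(1)$. Since (c) holds for every sequence of coefficients, it holds uniformly over such $a$ in any fixed ball. So $Ee^{-\sigma\lambda Y^2}$ differs by $o(1)$ from its value for a Gaussian process with the same covariance. This proves (14).

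The function $x\mapsto e^{-\sigma\lambda x_+^2}$ is $\sqrt{\lambda_0}$-Lipschitz, and $EZ\le(CBR/D)^{1/2}$. The main term of (14) is at least $e^{-B(\lambda_0+I)}$. We can therefore fix $D$, independently of $n$ and $j$, so that for all large $n$

$$Ee^{-\sigma\lambda(Y-Z)_+^2}\le2e^{-\sigma B(\lambda\rho+I)}.\tag{15}$$

*Step 5: all blocks.* Place $l=\lfloor N/((B+2)M)\rfloor$ blocks of length $BM$ in $[1,N]$, each preceded by a gap of length $2M$. They lie in $[r,N]$, and by (a) the corresponding pairs $(Y_k,Z_k)$ are iid. By (12), every $G$ with net point $G'$ satisfies

$$\frac1M\sum_{t=r}^N|f_G(t)|^2\ge\sum_{k=1}^l(Y_k-Z_k)_+^2.$$

For large $n$ we have $lB\ge(1-3\varepsilon)N/M$ and $l\le\varepsilon N/M$. By Markov's inequality and (15), the right side is less than $(\rho+3\varepsilon)N/M$ with probability at most

$$e^{\sigma\lambda(\rho+3\varepsilon)N/M}\,2^le^{-\sigma lB(\lambda\rho+I)}\le e^{-\sigma(I-C_1\varepsilon)N/M},\qquad C_1=6\lambda_0+3I+2.$$

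Choose $\varepsilon$ so that $c'=c(I-C_1\varepsilon)/(1+2\varepsilon)>1$. The last bound is then at most $n^{-\sigma c'}$ for large $n$. Summing over the net points, (11) fails with probability $O(n^{1-c'}+n^{-c'/2}\ln n)$, which tends to zero. ∎

We now verify the hypotheses of the proposition and deduce the first assertion of the theorems.

*Condition (c) for a fixed finitely dependent process.* A centred triangular array with a fixed dependence range is asymptotically normal under Lindeberg's condition (Janson (2021), Theorem 1.1, extending a theorem of Orey). Pass to a subsequence along which $ES_n^2$ converges. If the limit is zero, (c) is immediate. Otherwise Lindeberg's condition follows from $E|w(0)|^2<\infty$ and $\max_t|a_{n,t}|\to0$.

*Systems satisfying F1.* Let $\beta_k=Ey(t)u_0(t-k)$, which vanishes for $|k|\ge L$, and put

$$v(t)=y(t)-Ey-\sum_k\beta_ku_0(t-k).$$

This process is uncorrelated with $u_0$ at all lags, and its spectral density is a trigonometric polynomial. If $v=0$, take $w=u_0$.

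Otherwise factor the density as $|H(\mathbf e(-\omega))|^2\Psi(\omega)$, where $\Psi$ is continuous and strictly positive and the real polynomial $H$ has all its zeros on the unit circle. Define $\tilde v=H(q^{-1})^{-1}v$ in mean square. It has spectral density $\Psi$, and $v=H(q^{-1})\tilde v$.

For $|z|=1$ we have $|1-\varrho z|^2\ge\varrho|1-z|^2$. By dominated convergence, $H(\varrho q^{-1})^{-1}v(t)\to\tilde v(t)$ in $L^2$ as $\varrho\to1$ from either side. These filters are causal for $\varrho<1$ and anticausal for $\varrho>1$. So $\tilde v(t)$ is almost surely a function of $(v(s))_{s\le t}$, and also of $(v(s))_{s\ge t}$. (Compare the coboundary argument in Janson (2015).) Hence $w=(u_0,\tilde v)$ is $3L$-dependent, with spectral density $\mathrm{diag}(1,\Psi)$, and satisfies (a)–(c).

*Systems satisfying F1a.* For $L\le L'\le2L$, the process $w_{L'}-w_L$ is $2L$-dependent with variance $O(L^{-2a})$. Its spectral density is therefore $O(L^{1-2a})$. Summing over dyadic values gives, for all finite sums,

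$$\Big\|\sum_tb_t^T(w-w_L)(t)\Big\|_2\le O(L^{1/2-a})\Big(\sum_t|b_t|^2\Big)^{1/2}.\tag{16}$$

Thus the spectral densities of $w_L$ converge uniformly to that of $w$. With $L_n=\lceil n/\ln n\rceil$, the processes $w_{L_n}$ satisfy (a) and (b) for large $n$. They satisfy (c) by (16) and comparison with $w_L$ for fixed large $L$.

Let $G$ have length $n$. Replacing $w$ by $w_{L_n}$ changes $f_G(t)$ by at most

$$|G|\Big(\sum_{k=0}^{n-1}|(w-w_{L_n})(t-k)|^2\Big)^{1/2}.$$

The sum has mean $O(nL_n^{-2a})\to0$. So the expected and empirical $L^2$ norms of $f_G$ change by $o(1)|G|$ and $o_P(1)|G|$, uniformly in $G$. The conclusion of the proposition therefore holds for $w$, with a slightly smaller $\rho_1>\rho$.

*Conclusion.* In both cases, after a fixed time shift of $w$, every FIR or ARX error has the form $\mu+f_G(t)$, with $\mu$ constant and $G$ real of length $n'=n+O(1)$. Apply the proposition with $n'$ and a slightly smaller $c>1/I$. For the cross term,

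$$\Big|\frac1N\sum_{t=1}^Nf_G(t)\Big|^2\le|G|^2\sum_{k=0}^{n'-1}\Big|\frac1N\sum_{t=1}^Nw(t-k)\Big|^2,$$

and the sum over $k$ has mean $O(n/N)\to0$. Since $V(\theta)=\mu^2+Ef_G^2$, we obtain, uniformly in $\theta$,

$$V_N(\theta)\ge\big(\min(1,\rho_1)-o_P(1)\big)V(\theta).$$

Hence the probability of (2) tends to one along every sequence $N\ge cn\ln n$. ∎

### A.4 Theorems 2.4 and 3.2: necessity

The ARX class contains the FIR class, so let $\phi$ be the FIR regressor. Letting $\theta$ tend to infinity along a line shows that (2) implies

$$\frac1N\sum_{t=1}^N|b^T\phi(t)|^2\ge\rho\,E|b^T\phi(t)|^2\tag{17}$$

for all real $b$, and hence for all complex $b$. Fix $c<1/I$ and a sequence $N\le cn\ln n$. We show that (17) fails for some $b$ with probability tending to one. As in Onatski and Kargin (2024), the candidates are modulated copies of one window.

*Step 1: the window.* For unit $g$ and $\tilde g$ we have $|\Lambda_g(\lambda)-\Lambda_{\tilde g}(\lambda)|\le2\lambda\|g-\tilde g\|_{L^2}$. Also $I_g$ is finite and convex on $(0,1)$, hence continuous. We can therefore choose $\rho_0<\rho$ and a smooth unit $g$, compactly supported in $(0,1)$, with $I_g(\rho_0)<1/c$. Fix $\rho_2\in(\rho_0,\rho)$.

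Let $\Omega$ be a grid of spacing $(\ln n)/n$ in $[1/8,3/8]$. For $\omega\in\Omega$ put

$$b_k=n^{-1/2}g(k/n)\mathbf e(k\omega),\qquad f^\omega(t)=\sum_{k=1}^nb_ku_0(t-k).$$

Uniformly in $\omega$ we have $|b|\to1$, and $\sum_kb_k\to0$ by summation by parts. The mean of $u$ is thus negligible in (17). It suffices to prove

$$\min_{\omega\in\Omega}\frac1N\sum_{t=1}^N|f^\omega(t)|^2\le\rho_2+o_P(1).\tag{18}$$

*Step 2: independent segments.* Fix an integer $B\ge2$. Divide the input times into segments $(s_j,s_j+Bn]$, where $s_j=-n+(j-1)Bn$. The first $l=\lceil(N+n)/(Bn)\rceil$ segments contain all inputs in (18).

Let $f^\omega_j$ be the contribution of segment $j$ to $f^\omega$. At most two segments contribute at any time, and only segment $j$ does so when $(t-s_j)/n\in[1,B]$. Let $\varpi=1$ on $[1,B]$ and $\varpi=2$ elsewhere. Then

$$\frac1n\sum_{t=1}^N|f^\omega(t)|^2\le\sum_{j=1}^lQ_j(\omega),\qquad Q_j(\omega)=\frac1n\sum_{t\in\mathbb Z}\varpi\Big(\frac{t-s_j}n\Big)|f_j^\omega(t)|^2.\tag{19}$$

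The vectors $(Q_j(\omega))_{\omega\in\Omega}$ are iid in $j$.

Let $W$ be complex Brownian motion with $E|W(1)|^2=1$, and define

$$Q=\int_0^{B+1}\varpi(x)\Big|\int_0^Bg(x-x')\,dW(x')\Big|^2dx.$$

This is a summable, positively weighted sum of independent exponential variables. It has no atoms, and $P(Q<x)>0$ for every $x>0$.

For any sequence of distinct $\omega,\omega'\in\Omega$, the pair $(Q_1(\omega),Q_1(\omega'))$ converges in law to two independent copies of $Q$. To see this, put

$$W_n^\omega(x)=n^{-1/2}\sum_{1\le k\le nx}\mathbf e(-k\omega)u_0(s_1+k).$$

The sums $n^{-1}\sum_{k\le nx}\mathbf e(k\vartheta)$ tend to zero for $\vartheta=2\omega$, $2\omega'$ and $\omega\pm\omega'$. By the Lindeberg functional central limit theorem, $(W_n^\omega,W_n^{\omega'})$ converges to two independent copies of $W$. Moreover $|f_1^\omega(s_1+nx)|=|\int_0^Bg(x-x')dW_n^\omega(x')|$ for $nx\in\mathbb Z$. Integration by parts shows that this integral, as an element of $C[0,B+1]$, depends continuously on the path. The convergence follows.

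In addition $EQ_1(\omega)$ does not depend on $\omega$ and tends to $EQ$. The nonnegative variables $Q_1(\omega)$ are therefore uniformly integrable over $n$ and $\omega$.

*Step 3: the lower tail of $Q$.* Let $\mathcal C:L^2[0,B]\to L^2[0,B+1]$ be convolution by $g$. Then

$$Ee^{-\lambda Q}=\det(\mathrm{Id}+\lambda\,\mathcal C^*\varpi\mathcal C)^{-1}.$$

The operator $\mathcal C^*(\varpi-1)\mathcal C$ is positive with trace at most 2. Removing $\varpi$ thus changes the log determinant by at most $2\lambda$.

The operator $\mathcal C^*\mathcal C$ has norm at most one and is a truncated convolution with a smooth, compactly supported kernel. Hence $B^{-1}\mathrm{tr}(\mathcal C^*\mathcal C)^k\to\int|\hat g|^{2k}$ for each $k\ge1$ as $B\to\infty$. Polynomial approximation of $\ln(1+\lambda x)/x$ on $[0,1]$ gives the Szegő limit (Grenander and Szegő (1958))

$$B^{-1}\ln Ee^{-\lambda Q}\to-\Lambda_g(\lambda),\qquad\lambda>0.$$

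Choose $\lambda$ with $\Lambda_g'(\lambda)=\rho_0$, and tilt the law of $Q$ by $e^{-\lambda Q}$. Chernoff's bound and differentiability of $\Lambda_g$ show that $Q/B\to\rho_0$ in probability under the tilted law. Undoing the tilt gives

$$\liminf_{B\to\infty}B^{-1}\ln P(Q<\rho_2B)\ge\lambda\rho_0-\Lambda_g(\lambda)=-I_g(\rho_0)>-1/c.$$

We can therefore fix $B$ and $\alpha$ with

$$e^{-B/c}<\alpha<P(Q<\rho_2B).\tag{20}$$

*Step 4: selecting a frequency when $N/n\to\infty$.* Let $\Omega_0=\Omega$. Let $\Omega_j$ consist of the $\lceil\alpha|\Omega_{j-1}|\rceil$ elements of $\Omega_{j-1}$ with the smallest values of $Q_j$, ties being broken by frequency. Let $T_j$ be the largest value retained. Since $l\le(c/B)\ln n+2$ and $|\Omega|\sim n/(4\ln n)$, (20) gives

$$|\Omega_l|\ge\alpha^l|\Omega|\to\infty.$$

The set $\Omega_{j-1}$ is independent of $Q_j$. Conditionally on this set, consider the fraction of its elements with $Q_j(\omega)<\rho_2B$. By Step 2 this fraction has mean $P(Q<\rho_2B)+o(1)$ and variance $o(1)$, uniformly in the set and in $j\le l$. Chebyshev's inequality and (20) give $\max_jP(T_j\ge\rho_2B)\to0$.

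At least $(1-\alpha)|\Omega_{j-1}|$ of the values are $T_j$ or larger, so

$$T_j\le\frac1{(1-\alpha)|\Omega_{j-1}|}\sum_{\omega\in\Omega_{j-1}}Q_j(\omega).$$

Averaging over an independent index set preserves uniform integrability. Hence the $T_j$ are uniformly integrable, and $\max_jE(T_j-\rho_2B)_+\to0$. For $\omega\in\Omega_l$, (19) and Markov's inequality now give

$$\frac1N\sum_{t=1}^N|f^\omega(t)|^2\le\frac nN\sum_{j=1}^lT_j\le\frac{nlB}N\big(\rho_2+o_P(1)\big).$$

As $nlB/N\to1$, this proves (18).

*Step 5: bounded $N/n$.* By passing to subsequences, two cases remain.

If $N<n$, some $b\ne0$ is orthogonal to $\phi(1),\dots,\phi(N)$. Since $E(b^T\phi(t))^2\ge|b|^2$, (17) fails.

If $n\le N\le(B-1)n$ for some fixed integer $B$, use Step 2 with this $B$, so that $l=1$. Since $P(Q<\rho_2)>0$, the same Chebyshev argument gives $\min_\omega Q_1(\omega)<\rho_2$ with probability tending to one. By (19), this proves (18). ∎
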